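# Integration of cyclically submonotone operators on compact subsets of $\mathbb R^n$: the exact obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Georgiev and Penot proved that a cyclically submonotone operator defined at every point of an open set lies in the Clarke subdifferential of a subsmooth function. We determine exactly which compact sets $K\subset\mathbb R^n$ can replace the open set when the operator is bounded. If $K$ contains no simple closed polygon, the theorem holds on $K$ if, and only if, there is $\theta<1$ such that no rectifiable Jordan curve has more than the fraction $\theta$ of its length in $K$. If $K$ is the closure of a bounded planar domain and has connected complement, it holds if, and only if, $K$ is quasiconvex. Whenever it fails, it fails for a continuous single-valued operator.

**Key words** Integration, cyclic submonotonicity, lower-$C^1$ function, rectifiable curve.

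**AMS Subject Classification** *Primary* 49J52, 47H05; *Secondary* 26B05, 28A75.

## 1 Introduction

How large must the domain of an operator be for a condition on its cycles to produce a potential? In convex analysis the domain plays no role: by Rockafellar's theorem [11], every cyclically monotone operator lies in the subdifferential of a convex function. Following Spingarn [14] and Janin [9], Daniilidis, Georgiev and Penot [4] obtained a nonconvex counterpart. They showed that cyclic submonotonicity characterizes the subdifferentials of subsmooth functions, which in $\mathbb R^n$ are the lower-$C^1$ functions. Their potential is built from integrals along segments, and the operator must have nonempty values on an open set. The related class of approximately convex functions was later studied in [3] and [10]. Extension theorems for semiconvex functions, in which function values are prescribed, appear in [6].

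For continuous vector fields on a compact set $K$ there is a separate literature. Whitney [15] identified quasiconvexity as a condition under which derivatives on a region control a function up to the boundary. Alberti [1] showed that a continuous field agrees with a gradient outside a set of small measure, which depends on the field. Smirnov [13] and Havin and Smirnov [8] studied uniform approximation by gradients on $K$. Recently, Baratchart, Hardin and Villalobos-Guillén [2, Appendix C] showed that approximable fields are true gradients on finite disjoint unions of quasiconvex compact sets, but not on all compact sets.

We obtain a necessary and sufficient condition, valid for multivalued operators. Call $K$ a *set of integration* if every bounded cyclically submonotone operator whose domain is dense in $K$ lies in the subdifferential of a subsmooth function on $\mathbb R^n$. Put
$$\theta(K)=\sup\Big\{\frac{\mathcal H^1(J\cap K)}{\mathcal H^1(J)}:\ J\subset\mathbb R^n\text{ a rectifiable Jordan curve}\Big\},$$
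with $\theta(K)=0$ if $n=1$. We prove the following for compact $K\subset\mathbb R^n$.

- $K$ is a set of integration exactly when every closed rectifiable curve can be replaced by a limit of combinations of closed polygons in $K$, at a cost proportional to its length outside $K$ (Theorem A).
- If $K$ contains no simple closed polygon, this means $\theta(K)<1$. The optimal Lipschitz constant of the potentials of continuous fields of norm one is then $\max\{1,\theta/(1-\theta)\}$ (Theorem B).
- If $K$ is the closure of a bounded planar domain and has connected complement, it means that $K$ is quasiconvex (Theorem C).

Thus the integration theorem holds on the von Koch snowflake and on every compact convex set. It fails on a circle, on a cusp and, for $n\ge2$, on every totally disconnected compact set of positive measure.

Most of the work lies in a reduction to continuous fields, valid on every compact set (Sections 3 and 4). Duality and Smirnov's decomposition theorem then complete the proofs. The positive results are proved only in finite dimensions.

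**Notation** Throughout, $K\subset\mathbb R^n$ is nonempty and compact, $|\cdot|$ is the Euclidean norm and $B[x,r]$ is a closed ball. We use $\|\cdot\|$ for the supremum norm of a function and for the total variation of a measure. A *domain* in the plane is a nonempty connected open set. The set $K$ is *quasiconvex* if, for some $L$, any $x,y\in K$ are joined in $K$ by a curve of length at most $L|x-y|$. An operator is *bounded* if its range is bounded.

## 2 Preliminaries

A function is *lower-$C^1$* if it is locally a maximum of a compactly indexed family of functions that are jointly continuous together with their gradients. In $\mathbb R^n$ these are exactly the subsmooth functions [14]. For them the Clarke subdifferential $\partial^Cf$ equals the Hadamard subdifferential [4, (23)], which for locally Lipschitz $f$ is
$$\partial^Hf(x)=\Big\{v:\ \langle v,w\rangle\le\liminf_{t\downarrow0}\frac{f(x+tw)-f(x)}t\ \text{ for all }w\Big\}.$$

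**Cycles** A *cycle* $\Gamma$ is a finite sequence of pairs $(x_i,v_i)_{i=1}^m$ in $\mathbb R^n\times\mathbb R^n$. Its *points* are the $x_i$, its *values* are the $v_i$, and its *steps* are $\Delta_i=x_{i+1}-x_i$, where $x_{m+1}=x_1$. We set
$$c(\Gamma)=\sum_i\langle v_i,\Delta_i\rangle,\qquad \ell(\Gamma)=\sum_i|\Delta_i|.$$

The next definition restates [4, Definitions 5 and 6]. It makes no assumption on the domain of the operator.

**Definition 1** Let $\pi$ be a closed polygon whose successive edges have unit directions $u_1,\dots,u_p$. A cycle is a *$\delta$-subdivision* of $\pi$ if:

- its points are at distance less than $\delta$ from $\pi$;
- its steps are nonzero and shorter than $\delta$;
- its steps split into $p$ consecutive nonempty groups, with $\big|\Delta_i/|\Delta_i|-u_h\big|<\delta$ in the $h$-th group.

An operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *cyclically submonotone* if for every $\pi$ and $\varepsilon>0$ there is $\delta>0$ such that $c(\Gamma)\le\varepsilon\ell(\Gamma)$ for all $\delta$-subdivisions $\Gamma$ of $\pi$ in the graph $\operatorname{Gr}T$.

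The three conditions are open, so this property passes to the closure of the graph.

**Definition 2** An operator $T$ is *integrable* if $T\subset\partial^Cf$ for some subsmooth $f:\mathbb R^n\to\mathbb R$. The set $K$ is a *set of integration* if every bounded cyclically submonotone operator whose domain is a dense subset of $K$ is integrable.

Both hypotheses on the operator are necessary. An integrable operator with domain in $K$ is bounded, and it is cyclically submonotone by [4, Theorem A].

**Curves and measures** A rectifiable curve $\gamma$, parametrized by arc length, defines a vector measure $[\gamma]$ by $\int h\,d[\gamma]=\int\langle h(\gamma),\gamma'\rangle\,dt$. We write $[\gamma]_K$ for its restriction to $K$, and $\ell(\gamma\setminus K)$ for the measure of $\{t:\gamma(t)\notin K\}$.

Let $\mathcal P(K)\subset C(K;\mathbb R^n)^*$ be the weak\*-closed linear span of the measures $[\pi]$, where $\pi$ runs over the closed polygons in $K$. Let $E(K)$ be the space of continuous fields on $K$ with zero integral along all these polygons. By the Hahn–Banach theorem, every vector measure $\mu$ on $K$ satisfies
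$$\operatorname{dist}(\mu,\mathcal P(K))=\sup\Big\{\int g\,d\mu:\ g\in E(K),\ \|g\|\le1\Big\}.\tag{1}$$

We use two decomposition theorems.

**(F)** (Federer [7, 4.2.25]) For every closed rectifiable curve $\gamma$ there are at most countably many oriented rectifiable Jordan curves $J_k$ with $[\gamma]=\sum_k[J_k]$ and $|[\gamma]|=\sum_k\mathcal H^1|_{J_k}$.

**(S)** (Smirnov [13, Theorem A]) Let $\tau$ be a finite divergence-free vector measure on $\mathbb R^n$ and let $L>0$. There is a positive measure $\eta$ of mass $\|\tau\|/L$ on the curves of length $L$ such that $\tau=\int[\gamma]\,d\eta(\gamma)$, and $|\tau|$ is the $\eta$-integral of their arc-length measures.

**Lemma 3** *A continuous field $g:K\to\mathbb R^n$ is cyclically submonotone if, and only if, $g\in E(K)$.*

**Proof** For necessity, take Riemann sums along a polygon in $K$, in both orientations.

Conversely, let $g\in E(K)$, and let $\Gamma_j$ be $\delta_j$-subdivisions in $\operatorname{Gr}g$ of a fixed polygon, with $\delta_j\to0$. Each group of steps is nearly straight, so the lengths $\ell(\Gamma_j)$ are bounded. We may assume that they converge. If the limit is zero, subtracting a constant from $g$ and using uniform continuity gives $c(\Gamma_j)/\ell(\Gamma_j)\to0$. Otherwise, along a subsequence, the groups converge to possibly degenerate segments forming a closed polygon in $K$. Then $c(\Gamma_j)$ tends to the integral of $g$ along this polygon, which is zero. In neither case can $c(\Gamma_j)/\ell(\Gamma_j)$ stay above a positive constant. $\square$

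**Lemma 4** *Let $g$ be continuous on $K$, let $f$ be Lipschitz on $\mathbb R^n$, and suppose $g(x)\in\partial^Hf(x)$ on $K$. Then every closed rectifiable curve $\gamma$ satisfies*
$$\Big|\int g\,d[\gamma]_K\Big|\le\operatorname{Lip}(f)\,\ell(\gamma\setminus K).$$

**Proof** Suppose that $\gamma$ and $f\circ\gamma$ are differentiable at $t$ and that $\gamma(t)\in K$. Testing the subgradient with $\pm\gamma'(t)$ gives $(f\circ\gamma)'(t)=\langle g(\gamma(t)),\gamma'(t)\rangle$. Now use $\int(f\circ\gamma)'=0$. $\square$

## 3 Small cycles

Definition 1 controls only cycles that turn a bounded number of times. On an open set, the other cycles can be handled by integrating along segments. Here we need a substitute that uses no points besides those of the cycle.

Call a set of pairs *$N$-good* if $c(\Gamma)\le\ell(\Gamma)/N$ for every cycle $\Gamma$ in it with at most $N$ terms. A cycle is $N$-good if the set of its pairs is.

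**Proposition 5** *For every $\varepsilon>0$ there is $N=N(n,\varepsilon)$ such that every $N$-good cycle with values in $B[0,1]$ satisfies $c(\Gamma)\le\varepsilon\ell(\Gamma)$.*

**Proof** Suppose that the assertion fails for $\varepsilon=b$. Let $\ell'(\Gamma)=\ell(\Gamma)-|\Delta_m|$ be the length without the last step, so that $\ell/2\le\ell'\le\ell$.

*Step 1: A minimal set of values.*

Call a compact convex set $C$ *bad* if, for every $N$, there is an $N$-good cycle with values in $C$ and $c>(b-1/N)\ell'$. The unit ball is bad.

Moving all values by at most $d$ changes $c$ by at most $d\ell\le2d\ell'$. Projecting the values onto $C$ therefore gives the following fact.

$(*)$ Suppose that $C_j\to C$ in the Hausdorff metric along a sequence $j\to\infty$, and that $C_j$ contains the values of a $j$-good cycle with $c>(b-1/j)\ell'$. Then $C$ is bad.

In particular, the bad subsets of the unit ball form a compact family. Choose a member $C$ of least mean width. No proper compact convex subset of $C$ is bad. Also, $C$ is not a point, since constant values give $c=0$. Translating the values, we may assume that $0$ is in the relative interior of $C$ and that $C\subset B[0,2]$.

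We claim that there is $N_0>1/b$ such that, with $b'=b-1/N_0$,
$$c(\Gamma)\le b'\ell'(\Gamma)\quad\text{whenever }\Gamma\text{ is }N_0\text{-good, has values in }C,\text{ and }0\notin\operatorname{co}\{v_i\}.\tag{2}$$
Otherwise we could apply $(*)$ to the convex hulls $C_j$ of the values of a sequence of counterexamples. Each $C_j$ lies in a half-space $\{\langle\cdot,u_j\rangle\ge0\}$, with $u_j$ a unit vector in the span of $C$. A limit of these sets would be a proper bad subset of $C$.

*Step 2: Selection of a block of steps.*

Set $a=1/(8N_0)$ and $R=4/a$. For $j\ge2N_0$, take a $j$-good cycle $\Gamma_j=(x_i,v_i)_{i=1}^m$ with values in $C$ and $c>(b-1/j)\ell'$. Extend it periodically to $i\in\mathbb Z$, and call the steps with $i\in m\mathbb Z$ *exceptional*. Put
$$e_i=\begin{cases}\langle v_i,\Delta_i\rangle&\text{for exceptional steps,}\\ \langle v_i,\Delta_i\rangle-b'|\Delta_i|&\text{otherwise.}\end{cases}$$
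Over one period, $\sum e_i=c-b'\ell'>2a\ell$. By (2), $0$ is in the convex hull of the values. Hence
$$r(z)=\min\{r\ge0:\ 0\in\operatorname{co}\{v_i:|x_i-z|\le r\}\}$$
is a finite $1$-Lipschitz function on $\mathbb R^n$.

Give step $i$ the weight
$$w_i=\frac{|\Delta_i|}{|\Delta_i|+r(x_i)},$$
with $w_i=0$ if $\Delta_i=0$. Both terms in the denominator are at most $\ell/2$, so a period has weight at least $1$.

Choose numbers $W_i$ with $W_{i+1}-W_i=w_i$. For real $s$, define $i(s)$ by $W_{i(s)}\le s<W_{i(s)+1}$, and consider the block of steps $i(s)\le i<q$, where $q=i(s+R)$. A given step belongs to the block for a set of $s$ of measure $R$, and $q=i$ for a set of measure $w_i$. Moreover $w_ir(x_i)\le|\Delta_i|$. Thus the integral of
$$\sum_{\rm block}(e_i-a|\Delta_i|)-4r(x_q)$$
over one period in $s$ exceeds $Ra\ell-4\ell=0$. Consequently some block satisfies
$$\sum_{\rm block}e_i>a\sum_{\rm block}|\Delta_i|+4r(x_q),\qquad\sum_{\rm block}w_i\le R+1.\tag{3}$$
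It has positive length and contains at most $R+2$ exceptional steps.

*Step 3: Passage to the limit.*

Translate and dilate the points of $\Gamma_j$ so that the block starts at $0$ and has length $1$. Let $\gamma_j:[0,1]\to\mathbb R^n$ be its arc-length parametrization, let $Z_j$ be the set of times of its vertices, and put $\rho_j=r\circ\gamma_j$. Let $S_j$ be the piecewise affine function with $S_j(0)=0$ and increment $e_i$ on step $i$.

These functions are uniformly Lipschitz, and $\rho_j(1)\le1/2$ by (3). Along a subsequence:

- $\gamma_j,S_j,\rho_j$ converge uniformly to $\gamma,S,\rho$;
- $Z_j$ converges in the Hausdorff metric to a compact set $Z$ containing $0$ and $1$;
- the endpoints of the exceptional steps converge to points of a finite set $Z_*\subset[0,1]$;
- the sets of pairs of $\Gamma_j$ converge, in the Painlevé–Kuratowski sense, to a set $G$.

Since $\Gamma_j$ is $j$-good, $G$ is cyclically monotone. Rockafellar's construction gives a convex $2$-Lipschitz function $\varphi$ with $G\subset\partial\varphi$.

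By Carathéodory's theorem and the definition of $r$, there is a convex combination $\sum_k\lambda_ky_k^*=0$ with $(y_k,y_k^*)\in G$ and $|y_k-\gamma(1)|\le\rho(1)$. Therefore
$$\varphi(\gamma(0))\ge\sum_k\lambda_k\big(\varphi(y_k)+\langle y_k^*,\gamma(1)-y_k\rangle\big)\ge\varphi(\gamma(1))-4\rho(1).$$
Together with (3), this yields
$$S(1)\ge a+\varphi(\gamma(1))-\varphi(\gamma(0)).\tag{4}$$

*Step 4: The set $Z_0=\{t\in Z:\rho(t)=0\}$ is null.*

Fix $h>0$. For large $j$, every $t\in Z_0$ satisfies $\operatorname{dist}(t,Z_j)\le h$ and $\rho_j(t)\le h$. If the time interval of step $i$ meets $Z_0$, then $r(x_i)\le h+|\Delta_i|$, and the intersection has measure at most
$$\min\{|\Delta_i|,2h\}\le\frac{5h|\Delta_i|}{2|\Delta_i|+h}\le5hw_i.$$
By (3), $Z_0$ has measure at most $5h(R+1)$. Let $h\to0$.

*Step 5: Contradiction with (4).*

A component $(s,t)$ of $[0,1]\setminus Z$ is a limit of single steps. Hence, for some $v\in\partial\varphi(\gamma(s))$,
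$$S(t)-S(s)\le\langle v,\gamma(t)-\gamma(s)\rangle\le\varphi(\gamma(t))-\varphi(\gamma(s)).$$

Almost every $t\in Z$ has the following properties: $t\notin Z_*$, $\rho(t)>0$, $t$ is a limit of points of $Z$ from the left, and $\gamma$, $S$, $\varphi\circ\gamma$ are differentiable at $t$. Fix such a $t$. Choose vertices at times $t_j\to t$ whose values converge, along a subsequence, to some $v\in\partial\varphi(\gamma(t))$.

Let $s\in Z$ satisfy $0<t-s<\rho(t)$ and $[s,t]\cap Z_*=\emptyset$, and choose vertices at times $s_j\to s$. The pairs from $s_j$ to $t_j$ form a $j$-good cycle whose last step returns from $\gamma_j(t_j)$ to $\gamma_j(s_j)$. For large $j$, its points are at distance less than $\rho_j(t_j)$ from $\gamma_j(t_j)$, so (2) applies, with $\ell'=t_j-s_j$. No exceptional step lies between $s_j$ and $t_j$. In the limit we obtain
$$S(t)-S(s)\le\langle v,\gamma(t)-\gamma(s)\rangle.$$
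Letting $s\uparrow t$ gives $S'(t)\le\langle v,\gamma'(t)\rangle=(\varphi\circ\gamma)'(t)$.

Integrating over $Z$ and summing over the components of its complement, we get $S(1)\le\varphi(\gamma(1))-\varphi(\gamma(0))$. This contradicts (4). $\square$

**Corollary 6** *Let $T$ be bounded and cyclically submonotone, with bounded domain. For every $\varepsilon>0$ there is $\delta>0$ such that $c(\Gamma)\le\varepsilon\ell(\Gamma)$ for every cycle in $\operatorname{Gr}T$ whose points form a set of diameter less than $\delta$.*

**Proof** We may assume that the values lie in $B[0,1]$. By Proposition 5, it suffices to show that, for each $N$, all cycles of sufficiently small diameter are $N$-good.

If not, there are cycles $\Gamma_j$ with a fixed number of terms, shrinking to a point $x$, with $c(\Gamma_j)>\ell(\Gamma_j)/N$. We may assume that their steps, divided by $\ell(\Gamma_j)$, converge to vectors $d_i$. Delete the pairs for which $d_i=0$. This changes $c/\ell$ by $o(1)$.

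Let $\pi$ be the closed polygon starting at $x$ whose edges are the nonzero $d_i$. For every $\delta$, the shortened cycles are eventually $\delta$-subdivisions of $\pi$. This contradicts Definition 1. $\square$

## 4 Reduction to continuous fields

The goal of this section is the following theorem, which holds for every compact set.

**Theorem 7** *Let $T$ be bounded and cyclically submonotone, with domain dense in $K$. There are a subsmooth $f:\mathbb R^n\to\mathbb R$ and a field $g\in E(K)$ such that $T(x)\subset\partial^Cf(x)+g(x)$ for all $x\in K$.*

Closing the graph and rescaling, we assume in this section that $\operatorname{Gr}T$ is compact, that $\operatorname{dom}T=K$, and that the values lie in $B[0,1]$.

For a pair $P=(F,g)\in C(K)\times C(K;\mathbb R^n)$ and $x,y\in K$, put
$$P(x,y)=F(y)-F(x)+\langle g(x),y-x\rangle,\qquad e_P(x,y)=\max_{v\in T(x)}\langle v,y-x\rangle-P(x,y).$$
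We call $P$ an *$\varepsilon$-potential* if there is $\delta>0$ such that $e_P(x,y)\le\varepsilon|y-x|$ whenever $|y-x|<\delta$.

**Lemma 8** *For every $\varepsilon\in(0,1]$ there is an $\varepsilon$-potential.*

**Proof** By Corollary 6, we can cover $K$ by finitely many open balls $B_i$, centred in $K$, over which all cycles satisfy $c\le\varepsilon\ell/2$. Define
$$p_i(y)=\sup\sum_{k=1}^m\Big(\langle v_k,x_{k+1}-x_k\rangle-\frac\varepsilon2|x_{k+1}-x_k|\Big).$$
The supremum is over finite sequences $(x_k,v_k)_{k=1}^m$ in $\operatorname{Gr}T$ with $x_k\in B_i$, where $x_1$ is the centre of $B_i$ and $x_{m+1}=y$.

Each sum is $2$-Lipschitz in $y$ and nonpositive at the centre. Thus $p_i$ is finite and Lipschitz. Appending one pair shows that
$$p_i(y)-p_i(x)\ge\langle v,y-x\rangle-\frac\varepsilon2|y-x|\qquad(x\in K\cap B_i,\ v\in T(x)).$$

Take smooth $\chi_i\ge0$, compactly supported in $B_i$, with $\sum\chi_i=1$ on $K$. For $F=\sum\chi_ip_i$ and $g=-\sum p_i\nabla\chi_i$ we have
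$$P(x,y)=\sum_i\chi_i(y)\big(p_i(y)-p_i(x)\big)+O(|y-x|^2).$$
When $|y-x|$ is small, $\chi_i(y)\ne0$ implies $x\in B_i$. The result follows. $\square$

These potentials need not converge as $\varepsilon\to0$. We correct them by subtracting a smoothing of the difference of two successive ones, a device known from spaces of type $H^\infty+C$ [12]. A single smoothing scale is not enough here, because two potentials may disagree across a gap of $K$ of that size. Near each point, however, this happens at few scales, so we average over many.

**Lemma 9** *There is $\kappa=\kappa(n)$ with the following property. If $0<\varepsilon\le1$ and $P=(F,g)$ is an $\varepsilon$-potential, then there is an $\varepsilon/2$-potential $P'=(F',g')$ such that $\|F'-F\|+\|g'-g\|\le\kappa\varepsilon$ and*
$$e_{P'}(x,y)\le\max\{e_P(x,y),0\}+\kappa\varepsilon|y-x|\quad\text{for all }x,y\in K.$$

**Proof** Let $\tilde P=(\tilde F,\tilde g)$ be an $\varepsilon/4$-potential, and write $D=\tilde P-P=(u,d)$. Choose $s_1\in(0,1)$ so that, at distances up to $4s_1$, both potential inequalities hold and both $g$ and $\tilde g$ vary by at most $\varepsilon$.

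*Step 1: $D$ is small at most scales.*

Put
$$\sigma(x,s;w)=\max\{\langle v,w\rangle:\ v\in T(z),\ z\in K\cap B[x,s]\}.$$
Let $s\le s_1$, and let $x,y,z\in K$ satisfy $|y-x|\le3s$ and $|z-x|\le\varepsilon s$. We have the identities
$$P(x,y)=-P(y,x)+\langle g(x)-g(y),y-x\rangle,$$
$$P(x,y)=P(x,z)+P(z,y)+\langle g(x)-g(z),y-z\rangle.$$
Applying the potential inequality to their right-hand sides gives
$$\sigma(x,\varepsilon s;y-x)-11\varepsilon s\le P(x,y)\le\sigma(x,3s;y-x)+6\varepsilon s.$$
The same bounds hold for $\tilde P$. Hence
$$|D(x,y)|\le17s\,m(x,s),\quad\text{where }m(x,s)=\varepsilon+\max_{|w|=1}\big(\sigma(x,3s;w)-\sigma(x,\varepsilon s;w)\big).\tag{5}$$

Set $s_{j+1}=\varepsilon s_j/3$, and let $\mathcal N$ be a finite $\varepsilon$-net of the unit sphere. Then
$$m(x,s_j)\le3\varepsilon+\sum_{w\in\mathcal N}\big(\sigma(x,3s_j;w)-\sigma(x,3s_{j+1};w)\big).$$
The last sum telescopes in $j$. For an integer $k\ge\#\mathcal N/\varepsilon$ we obtain
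$$\frac1k\sum_{j=1}^km(x,s_j)\le5\varepsilon\quad\text{for every }x\in K.\tag{6}$$

*Step 2: Smoothing at one scale $s\le s_1$.*

Take a locally finite smooth partition of unity $(\chi_i)$ on $\mathbb R^n$ whose supports have diameter at most $s$, with $s\sum|\nabla\chi_i|$ bounded by a dimensional constant. Let $a_i\in K$ be a point nearest to $\operatorname{supp}\chi_i$. Define
$$A_a(y)=u(a)-\langle d(a),y-a\rangle,\qquad h_s=\sum_i\chi_iA_{a_i}.$$
If $x\in K$ and $\operatorname{supp}\chi_i$ meets $B[x,s]$, then $|a_i-x|\le3s$. Moreover,
$$A_a(y)-A_x(y)=D(x,a)-\langle d(a)-d(x),y-a\rangle.$$
By (5), there is $\kappa_0=\kappa_0(n)$ such that
$$s^{-1}|h_s-A_x|+|\nabla h_s+d(x)|\le\kappa_0\,m(x,s)\quad\text{on }B[x,s].\tag{7}$$

Put $D_s=(u-h_s,\ d+\nabla h_s)$. For $x,y\in K$ and $t=|y-x|$, estimate (7) gives
$$\begin{aligned}|D_s(x,y)-D(x,y)|&\le2\kappa_0\,m(x,s)\,t&&\text{if }t\le s,\\ |D_s(x,y)|&\le2\kappa_0\big(m(x,s)+m(y,s)\big)t&&\text{if }t>s.\end{aligned}\tag{8}$$

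*Step 3: Averaging.*

Let $h=k^{-1}\sum_{j\le k}h_{s_j}$ and
$$P'=P+\frac1k\sum_{j\le k}D_{s_j}=(\tilde F-h,\ \tilde g+\nabla h).$$
Since $h$ is smooth, $P'$ is an $\varepsilon/2$-potential. The bounds on $F'-F$ and $g'-g$ follow from (6) and (7).

Let $\alpha$ be the proportion of indices $j\le k$ with $s_j\ge t$. By (6) and (8),
$$e_{P'}(x,y)\le(1-\alpha)e_P(x,y)+\alpha e_{\tilde P}(x,y)+20\kappa_0\varepsilon t.$$
If $\alpha>0$, then $t\le s_1$, so $e_{\tilde P}(x,y)\le\varepsilon t$. This proves the last assertion. $\square$

**Proof of Theorem 7** Lemmas 8 and 9 produce $2^{-k}$-potentials $P_k$ converging uniformly to a pair $P=(F,g)$. For every $k$,
$$e_P(x,y)\le\max\{e_{P_k}(x,y),0\}+2^{1-k}\kappa|y-x|.$$
Thus $P$ is an $\varepsilon$-potential for every $\varepsilon$. Choose a continuous nondecreasing $\omega$ with $\omega(0)=0$ and $e_P(x,y)\le|y-x|\,\omega(|y-x|)$. Put $\psi(t)=\int_0^{2t}\omega$. Then $\psi(|\cdot|)$ is of class $C^1$, and
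$$F(y)\ge F(x)+\langle v-g(x),y-x\rangle-\psi(|y-x|)\qquad\big((x,v)\in\operatorname{Gr}T,\ y\in K\big).\tag{9}$$

For $y\in\mathbb R^n$, define $f(y)$ as the maximum of the right-hand side over $\operatorname{Gr}T$. This function is lower-$C^1$ and equals $F$ on $K$. The term indexed by $(x,v)$ touches $f$ from below at $x$, so $v-g(x)\in\partial^Cf(x)$.

It remains to show that $g\in E(K)$. Divide each edge of a closed polygon $\pi\subset K$ into $k$ equal steps, and choose $v_i\in T(x_i)$ at the division points. We have $\Delta_i=\Delta_{i-1}$ except at the corners. Applying (9) with $x=x_i$ and $y=x_{i-1}$ and summing, we get
$$\sum_i\langle v_i-g(x_i),\Delta_i\rangle\ge-\sum_i\psi(|\Delta_i|)-O(1/k)=-o(1).$$
On the other hand, $\sum_i\langle v_i,\Delta_i\rangle\le o(1)$ by Definition 1. Hence $\int g\,d[\pi]\le0$. Reversing $\pi$ gives equality. $\square$

## 5 Main results

**THEOREM A** *For a nonempty compact set $K\subset\mathbb R^n$ the following are equivalent:*

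*(i) $K$ is a set of integration.*

*(ii) Every continuous cyclically submonotone field on $K$ is a selection of $\partial^Hf$ for some function $f$ that is locally Lipschitz near $K$.*

*(iii) There is $\lambda\ge0$ such that every closed rectifiable curve $\gamma$ satisfies*
$$\operatorname{dist}\big([\gamma]_K,\mathcal P(K)\big)\le\lambda\,\ell(\gamma\setminus K).$$

Thus, when (iii) fails, even the weaker conclusion of [4, Theorem 4] is lost.

**THEOREM B** *For a nonempty compact set $K\subset\mathbb R^n$ the following are equivalent:*

*(i) $\theta(K)<1$.*

*(ii) Every continuous field $g$ on $K$ equals $\nabla f|_K$ for some $f\in C^1(\mathbb R^n)$.*

*(iii) $K$ is a set of integration and contains no simple closed polygon.*

*In this case every bounded cyclically submonotone operator with domain contained in $K$ is integrable. Moreover, the infimum of the constants $\Lambda$ for which one can always take $\operatorname{Lip}(f)\le\Lambda\|g\|$ in (ii) is*
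$$\max\Big\{1,\ \frac{\theta(K)}{1-\theta(K)}\Big\}.$$

**THEOREM C** *Let $K\subset\mathbb R^2$ be the closure of a bounded domain, and suppose that $\mathbb R^2\setminus K$ is connected. Then $K$ is a set of integration if, and only if, it is quasiconvex.*

We first settle the case of continuous fields.

**Lemma 10** *Let $E$ be a closed subspace of $C(K;\mathbb R^n)$ containing $\nabla f|_K$ for every $f\in C^1(\mathbb R^n)$. Consider the condition*
$$\int g\,d[\gamma]_K\le\lambda\|g\|\,\ell(\gamma\setminus K)\quad\text{for all }g\in E\text{ and all closed rectifiable }\gamma.\tag{10}$$

*(a) If every $g\in E$ is a selection of $\partial^Hf$ for some $f$ locally Lipschitz near $K$, then (10) holds for some $\lambda$.*

*(b) If (10) holds and $\Lambda>\max\{1,\lambda\}$, then every $g\in E$ equals $\nabla f|_K$ for some $f\in C^1(\mathbb R^n)$ with $\operatorname{Lip}(f)\le\Lambda\|g\|$.*

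**Proof** (a) After multiplication by a cutoff, $f$ is globally Lipschitz and Lemma 4 applies. It gives (10) when $\ell(\gamma\setminus K)=0$. For the other curves, apply the uniform boundedness principle on $E$ to the functionals $[\gamma]_K/\ell(\gamma\setminus K)$.

(b) We may assume $\lambda\ge1$. Let $\mathcal G\subset E$ consist of the restrictions to $K$ of the gradients of $1$-Lipschitz $C^1$ functions. It suffices to show that the unit ball of $E$ lies in the closure of $\lambda\mathcal G$. Successive approximation, with rapidly decreasing errors, then gives $f$.

By separation, it is enough to take a vector measure $\mu$ on $K$ that is at most $1$ on $\mathcal G$, and to prove $\int g\,d\mu\le\lambda$ for $g\in E$ with $\|g\|\le1$.

Let $Q$ be a closed ball with $K$ in its interior. For $f\in C^1(\mathbb R^n)$, extend $f|_Q$ with the same Lipschitz constant and mollify. This shows that
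$$\int\nabla f\,d\mu\le\max_Q|\nabla f|.$$
The Hahn–Banach theorem gives a vector measure $\nu$ on $Q$, with $\|\nu\|\le1$, such that $\tau=\mu-\nu$ is divergence-free.

Apply (S) to $\tau$. Almost every curve $\gamma$ of the decomposition lies in $Q$. Closing it by a segment and using (10), we get
$$\int g\,d[\gamma]_K\le\lambda\,\ell(\gamma\setminus K)+(\lambda+1)\operatorname{diam}Q.$$
Integrate with respect to $\eta$, whose mass is $\|\tau\|/L$, and let $L\to\infty$. This gives
$$\int_Kg\,d\tau\le\lambda|\tau|(Q\setminus K)=\lambda|\nu|(Q\setminus K).$$
Hence $\int g\,d\mu\le\lambda|\nu|(Q\setminus K)+|\nu|(K)\le\lambda$. $\square$

**Proof of Theorem A** By (1), assertion (iii) is condition (10) for $E=E(K)$. The implication (i)$\Rightarrow$(ii) holds because $\partial^Cf=\partial^Hf$ for subsmooth $f$. The implication (ii)$\Rightarrow$(iii) follows from Lemmas 3 and 10(a).

Assume (iii), and let $T$ be bounded and cyclically submonotone, with domain dense in $K$. Theorem 7 gives $T\subset\partial^Cf+g$ with $f$ subsmooth and $g\in E(K)$. By Lemma 10(b), $g=\nabla h|_K$ for some $h\in C^1(\mathbb R^n)$. Then $f+h$ is subsmooth and $T\subset\partial^C(f+h)$. $\square$

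**Proof of Theorem B** For $E=C(K;\mathbb R^n)$, condition (10) reads
$$\|[\gamma]_K\|\le\lambda\,\ell(\gamma\setminus K).\tag{11}$$
By (F), it holds for all closed rectifiable curves as soon as it holds for Jordan curves. For a Jordan curve $J$ it says that $\mathcal H^1(J\cap K)\le\lambda\mathcal H^1(J\setminus K)$. So (11) is equivalent to $\theta(K)\le\lambda/(1+\lambda)$.

Lemma 10 now gives (i)$\Leftrightarrow$(ii), and the upper bound for the optimal constant. Conversely, any admissible $\Lambda$ is at least $1$, and by Lemma 4 condition (11) holds with $\lambda=\Lambda$. This is the lower bound.

Under (i), $K$ contains no simple closed polygon. For any $K$ without such a polygon, (F) shows that $\mathcal P(K)=\{0\}$, and then condition (iii) of Theorem A is (11). This proves (i)$\Leftrightarrow$(iii). Finally, (i) passes to compact subsets of $K$, in particular to the closure of the domain of an operator. $\square$

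For Theorem C we need one more lemma. Its second part uses Whitney's argument [15].

**Lemma 11** *(a) Suppose that condition (iii) of Theorem A holds. If $x,y$ are joined by a rectifiable curve in $K$, then they are joined in $K$ by a curve of length at most $(\lambda+1)|x-y|$.*

*(b) If $K$ is quasiconvex and $[J]\in\mathcal P(K)$ for every rectifiable Jordan curve $J\subset K$, then $K$ is a set of integration.*

**Proof** (a) In the open $\delta$-neighbourhood of $K$, let $p$ be the intrinsic distance from $x$ on the component containing $x$, and $0$ elsewhere. The gradients of fine mollifications of $p$ belong to the unit ball of $E(K)$. Apply (10) to the given curve, closed by the segment $[y,x]$. In the limit we get $p(y)\le(\lambda+1)|x-y|$. Let $\delta\to0$ and use the Arzelà–Ascoli theorem.

(b) Let $g\in E(K)$, and let $L$ be the quasiconvexity constant. By (F), $g$ has zero integral along every closed rectifiable curve in $K$. It therefore has a primitive $p$ on $K$.

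Integrating along short curves shows that $p$ is $L\|g\|$-Lipschitz and that $p(y)-p(x)=\langle g(x),y-x\rangle+o(|y-x|)$ on $K$. Extend $p$ to $\mathbb R^n$ with the same Lipschitz constant. For every closed rectifiable $\gamma$, we then have $(p\circ\gamma)'=\langle g(\gamma),\gamma'\rangle$ almost everywhere on $\gamma^{-1}(K)$. This gives (10) for $E(K)$ with $\lambda=L$. $\square$

**Proof of Theorem C** Suppose that $K$ is a set of integration. Lemma 11(a) applies to any two points of the domain. Quasiconvexity of its closure follows from the Arzelà–Ascoli theorem.

Conversely, suppose that $K$ is quasiconvex, and let $J\subset K$ be a positively oriented rectifiable Jordan curve. Its inner region $\Omega$ lies in $K$, because $\mathbb R^2\setminus K$ is connected. Let $\mu_k\in\mathcal P(K)$ be the sum of the oriented boundaries of the closed dyadic squares of side $2^{-k}$ contained in $\Omega$.

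Every edge that does not cancel belongs to a square meeting $J$, and there are $O(2^k)$ such squares. So the norms $\|\mu_k\|$ are bounded. By Green's formula, $\mu_k\to[J]$ on smooth fields, and hence in the weak\* topology. Thus $[J]\in\mathcal P(K)$, and Lemma 11(b) applies. $\square$

## 6 Examples

We begin with sets to which the integration theorem extends.

**Example 12** Every compact convex set is a set of integration. This follows from Lemma 11(b), using inscribed polygons.

So is every compact set that meets each rectifiable curve in zero length, since then $\theta(K)=0$. This covers countable compact sets and the von Koch snowflake. It also covers the products $A^n$ with $A\subset\mathbb R$ compact and Lebesgue null, which can have Hausdorff dimension $n$.

**Example 13** By Lemma 11, a rectifiable arc is a set of integration if, and only if, the length of each subarc is at most a fixed multiple of its chord. The cusp $\{(t^2,t^3):|t|\le1\}$ is therefore not a set of integration, although both of its halves are. A circle is not one either, by Theorem B, although all its proper nonempty closed subsets are.

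**Example 14** The assumption on the complement in Theorem C cannot be dropped. Let
$$K=\{x\in\mathbb R^2:\ |x-(2,0)|\le2,\ |x-(1,0)|\ge1\}.$$
This crescent is quasiconvex and is the closure of a domain. No nondegenerate segment in $K$ contains the origin, so no closed polygon in $K$ winds around $(1,0)$. The angular field about $(1,0)$ thus belongs to $E(K)$. Its integral along the inner circle is $2\pi$, so it is not integrable, by Lemma 4.

One might try to repair these failures by testing more cycles in Definition 1. The last example shows that this cannot succeed in general.

**Example 15** Let $n\ge2$, and let $K$ be totally disconnected and of positive Lebesgue measure. Let $J_r$ be a circle of radius $r$ centred at $0$. Continuity of translations in $L^1$ gives
$$\int_K\frac{\mathcal H^1((z+J_r)\setminus K)}{\mathcal H^1(J_r)}\,dz\longrightarrow0\qquad(r\to0).$$
Hence $\theta(K)=1$, and $K$ is not a set of integration.

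For an explicit field, choose a compact nowhere dense set $A\subset[0,1]$ containing $0$ and all the points $r=2^{-k}$, such that $[0,r]\setminus A$ has measure at most $r^3$ for these $r$. On $K=A\times A$ let
$$g(x_1,x_2)=(-x_2,x_1).$$
The boundary $\gamma$ of $[0,r]^2$ satisfies
$$\int g\,d[\gamma]_K\ge2r(r-r^3),\qquad\ell(\gamma\setminus K)\le4r^3.$$
By Lemma 4, $g$ is not a selection of $\partial^Hf$ for any $f$ that is Lipschitz near the origin. The same effect of points of very high density on $C^1$ gradients is used by Delladio [5].

Nevertheless, $g$ is monotone and is the restriction of a linear map. For every $\varepsilon>0$, the inequality $c\le\varepsilon\ell$ holds for *all* cycles in $\operatorname{Gr}g$ with sufficiently short steps. Indeed, such a cycle stays in one small relatively open and closed piece of $K$.

Moreover, $g$ is a uniform limit on $K$ of locally constant fields, and these are restrictions of gradients. Consequently, no condition that is preserved under uniform limits can characterize the integrable operators on this set.
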